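# Sharper Bounds and Precise Subtyping for Probabilistic Multiparty Session Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Junge, Lee, Paulus, Yoshida and Parker proved that a typing context bounds from below the probability that a synchronous multiparty session is deadlock-free or live. They also observed that their subtyping is not precise. We strengthen their theorem at both ends. We weaken its hypothesis, typability, to a coinductive *conformance* relation. We extend its conclusion to every measurable property of communication sequences that is monotone in termination, and we give two bounds that are at least as large as theirs. For deadlock-freedom and liveness, the first is computable in time polynomial in the state space of the context, and it can be 1 where the original liveness bound is 0. The second is optimal for deadlock-freedom, being the infimum over all typed sessions, but it cannot be approximated for three participants. When every label has a fixed payload sort, conformance is also necessary: a process that does not conform goes wrong, or violates the original deadlock-freedom bound, with some well-typed partners. Under the same assumption we obtain a precise subtyping. It is undecidable in general, and decidable in polynomial time for deterministic supertypes.

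## 1 Introduction

**Quantitative guarantees.** A randomised protocol is often allowed to fail, provided that it fails rarely. Verifying it means bounding a probability against every resolution of its nondeterminism. For finite models this is a standard task of probabilistic model checking [3]. Message-passing programs manipulate data and are seldom finite, so they first need an abstraction that preserves the bound.

**Probabilistic multiparty session types** provide such an abstraction. Junge et al. [1] extend the bottom-up theory of Scalas and Yoshida [18] with types that keep the probabilities of coin flips and replace conditionals by nondeterministic sums. A typing context $\Delta$ is then a finite Markov decision process (MDP). Their main results [1, Theorems 4.26 and 4.27] state that, for a session $M$,

$$\vdash M:\Delta\quad\Longrightarrow\quad \mathbb P^{\min}_\Phi(\Delta)\le\mathbb P^{\min}_\Phi(M)\qquad(\Phi\in\{\mathsf{df},\mathsf{live}\}).\tag{1}$$

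Here $\mathbb P^{\min}_\Phi$ is the worst-case probability of deadlock-freedom or liveness under fair scheduling.

Precision is lost on both sides of (1). The hypothesis rejects processes that meet the bound in every environment. For instance, the conclusion of [1] notes that a fair coin between two outputs is not a subtype of the nondeterministic choice between them, and leaves the refinement of subtyping to future work. The bound, in turn, lets an adversary resolve a sum using other participants' coins, even when no message has revealed those coins to the process concerned.

### Overview

**Step (1): A weaker hypothesis.** We define when a process *conforms* to a type. The definition matches the process with a distribution over types. It also tracks all the types that are possible after the messages exchanged so far, because these determine what a safe environment may send. Every typed process conforms to its type, and some conforming processes have no type at all.

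**Step (2): Sharper bounds.** If $\Delta$ is safe and $M$ conforms to it, we prove

$$\mathbb P^{\min}_\Phi(\Delta)\ \le\ \mathbb P^{\mathrm{pr}}_\Phi(\Delta)\ \le\ \mathbb P^{\mathrm{loc}}_\Phi(\Delta)\ \le\ \mathbb P^{\min}_\Phi(M).\tag{2}$$

This holds for every measurable property $\Phi$ of the communication sequence and the set of terminated participants that is monotone in the latter. In the *prompt* bound $\mathbb P^{\mathrm{pr}}$, pending sums are resolved before pending coins. In the *local* bound $\mathbb P^{\mathrm{loc}}$, each participant resolves its sums from its own history.

**Step (3): Preciseness.** Suppose that each label has a fixed payload sort. For a process that does not conform to a type, we construct well-typed partners with which it goes wrong or violates the deadlock-freedom bound of (1). Conformance is therefore the weakest condition on a process and its type that guarantees error-freedom and this bound in all safe, well-typed environments. A precise subtyping follows.

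**Contributions and Outline.** **§2** recalls the calculus and its types. **§3** defines conformance, strategies and the new subtyping. **§4** proves (2) (Theorem 4.2), and shows that the local bound for deadlock-freedom is the infimum over typed sessions (Theorem 4.4). **§5** proves, for labels of fixed sort, that conformance is necessary (Theorem 5.1) and that the subtyping is precise (Theorem 5.2). **§6** gives algorithms for the prompt bound and for deterministic supertypes. It also shows that general subtyping is undecidable and that the local bound cannot be approximated. **§7** discusses related work. The proofs are in Appendices A–D.

## 2 Probabilistic Multiparty Sessions and Types

### 2.1 Processes and Sessions

Values $v$ are Booleans and integers, and sorts $B$ are $\mathtt{bool}$, $\mathtt{nat}$ and $\mathtt{int}$. We write $v:B$ if $v$ belongs to $B$. Expressions $e$ are built from values and variables with $\neg,\vee,+,>,\mathtt{succ},\mathtt{neg}$. Evaluation is deterministic and fails on ill-sorted arguments. In particular, $\neg$, $\mathtt{succ}$ and $\mathtt{neg}$ are defined exactly on Booleans, naturals and integers respectively [9, 11]. The processes of [1] are

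$$P::=\mathbf 0\mid q!\ell\langle e\rangle.P\mid\textstyle\sum_i q_i?\ell_i(x_i).P_i\mid\mathsf{if}\ e\ \mathsf{then}\ P\ \mathsf{else}\ P\mid\mathsf{flip}(\lambda)\{P,P\}\mid\mu X.P\mid X.$$

Recursion is guarded, $0<\lambda<1$, and the pairs $(q_i,\ell_i)$ of an input are distinct.

**Agents.** It is convenient to unfold processes into trees. An *agent* is a possibly infinite tree

$$a::=\mathbf 0\mid\mathsf{fault}\mid q!\ell\langle v\rangle.a\mid\textstyle\sum_i q_i?\ell_i.f_i\mid\tau\{\lambda_j:a_j\}_j .$$

Index sets are finite and nonempty, input pairs are distinct, each $f_i$ maps values to agents, and the $\lambda_j$ are positive with sum 1. An agent mentions finitely many participants and has no infinite chain of consecutive $\tau$-nodes.

A closed process denotes an agent. Flips and conditionals become $\tau$-nodes, and a guard or payload that fails to evaluate becomes $\mathsf{fault}$.

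The *leaves* of $a$ are the finitely many first non-$\tau$ nodes on its branches. We write $\pi_a(s)>0$ for the probability of reaching the leaf $s$. An input *listens to* the participants $q_i$.

**Networks.** A *network* is a finite composition $N=\prod_p p\triangleleft a_p$. A *session* is a network of closed processes. An *internal step* resolves one $\tau$-node. A *communication* $(p,q)\ell$ is enabled when $p$ is at $q!\ell\langle v\rangle.a$ and $q$ has a branch $p?\ell.f$. It leaves them at $a$ and $f(v)$.

A network is *wrong* if some participant is at $\mathsf{fault}$, or if some $p$ is at an output $q!\ell$ while $q$ listens to $p$ without a branch $p?\ell$. The second case is the error of [1]. A network *goes wrong* if it can reach a wrong network.

### 2.2 Types and Typing Contexts

Types are

$$T::=\mathtt{end}\mid\&_i\,q_i?\ell_i(B_i).T_i\mid\textstyle\sum_i\bigoplus_j\lambda_{ij}:q_{ij}!\ell_{ij}\langle B_{ij}\rangle.T_{ij}\mid\mu\mathbf t.T\mid\mathbf t .$$

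They are closed and guarded, and we identify types with the same unfolding. The second form is a *branching*, which listens to the $q_i$. The third is a *selection*, whose *summands* are probability distributions with positive weights. Index sets are finite and nonempty, and participant–label pairs are distinct within a branching and within a summand.

A selection with one summand and one branch is a *committed output* $q!\ell\langle B\rangle.T$. Committed outputs, branchings and $\mathtt{end}$ are *stable*. A selection becomes stable by at most two internal steps: an *nd-step* chooses a summand, and a *prob-step* draws a branch from it. We omit sorts, payloads and a trailing $\mathtt{end}$ when they do not matter.

A *context* $\Delta$ maps finitely many participants to types. It performs their internal steps. It performs $(p,q)\ell$ when $p$ is committed to $q!\ell\langle B\rangle$ and $q$ has a branch $p?\ell(B)$. It is *safe* if, in every reachable context, $q$ has this branch whenever $p$ is committed to $q!\ell\langle B\rangle$ and $q$ listens to $p$.

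**Typing.** We write $\vdash P:T$ for the judgement of [1]. We write $\vdash M:\Delta$ when $\Delta$ is safe and types each process of $M$.

The rules for $\mathbf 0$, prefixes, conditionals and recursion are the usual ones. Subsumption uses a subtyping $\leqslant$ that adds summands and removes input branches, without changing probabilities or sets of senders. A flip is typed by merging the types of its branches. In particular, flipping between two distributions with no common participant–label pair gives their weighted union. Apart from these rules, we use only the following fact.

**Lemma 2.1 (Inversion).** *Let $\vdash P:T$.*

1. *If $T$ is a selection, it has a summand $\bigoplus_j\lambda_j:q_j!\ell_j\langle B_j\rangle.T_j$ such that every leaf of $P$ is $q_j!\ell_j\langle v\rangle.P'$ for some $j$, with $v:B_j$ and $\vdash P':T_j$. The leaves with index $j$ have total probability $\lambda_j$.*
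2. *If $T$ is a branching, every leaf is an input that listens to the same participants as $T$. For each branch $q?\ell(B).T'$ of $T$, the leaf has a branch $q?\ell$ whose continuation on every $v:B$ has type $T'$.*
3. *If $T=\mathtt{end}$, every leaf is $\mathbf 0$.*

This is the Process Inversion lemma of [1, Appendix C.2], together with the Substitution lemma there. The equality of sender sets in (2) is not part of that statement, but it passes through the same induction. Both subtyping and merging of branchings require it, and the other rules leave the senders unchanged.

### 2.3 Paths and Probabilities

The following definitions apply to contexts and to networks that do not go wrong. A path is *complete* if it is infinite or cannot be extended. A complete path is *fair* if two conditions hold:

- every participant that can take an internal step eventually does so;
- every communication enabled infinitely often occurs infinitely often.

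For sessions, [1] states the second condition per pair of participants. This is equivalent, since a sender keeps its label until it is delivered.

A *scheduler* chooses the next step deterministically from the history, including the summand of an nd-step. It is *fair* if its paths are almost surely fair.

**Definition 2.2 (Properties).** The *outcome* of a complete path is $(w,Z)$, where $w$ is its sequence of communications and $Z$ is the set of participants that terminate. A *property* $\Phi$ is a Borel set of outcomes that is upward closed in $Z$. We write $\mathbb P^{\min}_\Phi$ for the infimum of the probability of $\Phi$ over fair schedulers.

The property $\mathsf{df}$ says that $w$ is infinite or $Z$ contains everyone. The property $\mathsf{live}$ says that every participant is in $Z$ or occurs infinitely often in $w$. Only finitely many internal steps separate two communications, so on fair paths these are deadlock-freedom and liveness as in [1].

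**Remark 2.3.** Any scheduler can be made fair after $n$ steps by always serving the least recently served participant that can send or move internally. Hence $1-\mathbb P^{\min}_{\mathsf{df}}$ is the supremum, over all schedulers and all $n$, of the probability of deadlock within $n$ steps.

Our schedulers also see the result of a flip with two identical branches. This can only strengthen our lower bounds. It does not change the supremum above, since optimal choices for a finite horizon depend only on the current session and the time remaining.

## 3 Conformance and Subtyping

For a type $U$, let $D(U)$ be the set of distributions over committed outputs given by its summands, or $\{\delta_U\}$ if $U$ is stable. Let $K$ be a finite set of types and $\sigma$ a distribution on $K$. Let $\mathrm{St}(K)$ be the set of stable types reachable from $K$ by internal steps, and put

$$\mathrm{Res}(\sigma)=\Big\{\textstyle\sum_{U}\sigma(U)\,d_U\ \Big|\ d_U\in\operatorname{conv}D(U)\Big\}.$$

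These are the distributions obtained from $\sigma$ by resolving sums at random and then drawing branches.

If a stable type $u$ has the prefix $\alpha$, we write $u\cdot\alpha$ for its continuation. Let $K\cdot\alpha$ be the set of all $u\cdot\alpha$ with $u\in\mathrm{St}(K)$. If every type in the support of $\nu$ has the prefix $\alpha$, let $\nu\cdot\alpha$ be the image of $\nu$.

An input $q?\ell(B)$ is *admissible* at $K$ if every branching in $K$ that listens to $q$ has it as a prefix. A participant $q$ is *open* at $K$ if some input from $q$ is admissible at $K$.

**Definition 3.1 (Conformance).** A set $\mathcal R$ of triples $(a,K,\sigma)$ is a *conformance relation* if, for each of its triples, there are distributions $\nu_s$ on $\mathrm{St}(K)$, one for each leaf $s$ of $a$, such that

$$\textstyle\sum_s\pi_a(s)\,\nu_s\in\mathrm{Res}(\sigma)$$

and each leaf satisfies one of the following clauses.

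- **[c-out]** $s=q!\ell\langle v\rangle.a'$. For some $B$ with $v:B$, every $u\in\operatorname{supp}\nu_s$ has the prefix $\alpha=q!\ell\langle B\rangle$, and $(a',K\cdot\alpha,\nu_s\cdot\alpha)\in\mathcal R$.
- **[c-in]** $s$ is $\mathbf 0$ or an input, and:
  1. every $u\in\operatorname{supp}\nu_s$ is a branching, or is $\mathtt{end}$ with $s=\mathbf 0$;
  2. for each $q$ open at $K$ and each such $u$, $u$ listens to $q$ iff $s$ does;
  3. if $s$ listens to $q$ and $\alpha=q?\ell(B)$ is admissible at $K$, then $s$ has a branch $q?\ell.f$, and $(f(v),K\cdot\alpha,\nu_s\cdot\alpha)\in\mathcal R$ for all $v:B$.

An agent *conforms* to $T$, written $a\models T$, if $(a,\{T\},\delta_T)$ belongs to a conformance relation. We write $N\models\Delta$ if $N$ and $\Delta$ have the same participants and each agent conforms to its type.

The distribution $\sigma$ accounts for probabilities. The set $K$ accounts for safety, which concerns every possible type, including those to which $\sigma$ gives no weight.

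**Definition 3.2 (Strategies).** The *strategies* of a type are agents, defined coinductively.

- The only strategy of $\mathtt{end}$ is $\mathbf 0$.
- A strategy of $\&_i\,q_i?\ell_i(B_i).T_i$ is an agent $\sum_iq_i?\ell_i.f_i$ in which every $f_i(v)$ is a strategy of $T_i$.
- A strategy of a selection picks one summand $\bigoplus_j\lambda_j:q_j!\ell_j\langle B_j\rangle.T_j$. It has the form $\tau\{\lambda_j:q_j!\ell_j\langle v_j\rangle.\rho_j\}_j$, where $v_j:B_j$ and $\rho_j$ is a strategy of $T_j$.

A strategy thus chooses summands and payloads as a function of its own past messages.

**Lemma 3.3.** (Proof in §A.) *If $\vdash P:T$, then $P\models T$. Every strategy of $T$ conforms to $T$.*

**Definition 3.4 (Subtyping).** $T\sqsubseteq T'$ if every strategy of $T$ conforms to $T'$.

**Example 3.5.** Giving each summand on the right weight $\frac12$ shows

$$\textstyle\bigoplus\{\frac12:p!m,\ \frac12:q!m\}\ \sqsubseteq\ \sum\{p!m,\ q!m\}.$$

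This is the pair that [1] gives as evidence of imprecision. The same weights show

$$\textstyle r!x.\mathsf{flip}(\frac12)\{q!a.\mathbf 0,\ q?b.\mathbf 0\}\ \models\ \sum\{r!x.q!a,\ r!x.q?b\}.$$

By Lemma 2.1, this process has no type in [1].

Finally, $r!x.\mathbf 0\models\sum\{r!x.q?a,\ r!x.q?b\}$. After the output, no message from $q$ is safe for both continuations, so $q$ is not open.

## 4 Properties of Conforming Sessions

**Definition 4.1 (Prompt and local bounds).** Let $\Delta$ be safe.

A scheduler of $\Delta$ is *prompt* if it gives nd-steps priority over prob-steps, and prob-steps priority over communications. The bound $\mathbb P^{\mathrm{pr}}_\Phi(\Delta)$ is the infimum of the probability of $\Phi$ over fair prompt schedulers.

A *profile* $\rho$ assigns to each $p$ a strategy $\rho_p$ of $\Delta(p)$. With $N_\rho=\prod_pp\triangleleft\rho_p$, we put $\mathbb P^{\mathrm{loc}}_\Phi(\Delta)=\inf_\rho\mathbb P^{\min}_\Phi(N_\rho)$.

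The main theorem follows. Its first item also shows that $N_\rho$ does not go wrong, so the local bound is well defined.

**Theorem 4.2 (Transfer).** (Proof in §B.) *Let $\Delta$ be safe and $N\models\Delta$.*

1. *$N$ does not go wrong.*
2. *For every fair path of $N$ with outcome $(w,Z)$, there is a fair path of $\Delta$ with outcome $(w,Z')$ and $Z'\subseteq Z$.*
3. *For every property $\Phi$,*
$$\mathbb P^{\min}_\Phi(\Delta)\le\mathbb P^{\mathrm{pr}}_\Phi(\Delta)\le\mathbb P^{\mathrm{loc}}_\Phi(\Delta)\le\mathbb P^{\min}_\Phi(N).$$

By Lemma 3.3, the theorem applies whenever $\vdash M:\Delta$. Item (2) then gives the qualitative parts of [1, Theorems 4.26 and 4.27], and item (3) gives their quantitative parts. The gain in item (3) can be as large as possible.

**Example 4.3 (Guessing a coin).** Participant $p$ guesses the coin of $q$. A referee $r$ repeats the game until a guess is wrong, and then releases $z$. Below, $x$ and $y$ range over $\{\mathsf{heads},\mathsf{tails}\}$.

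$$\begin{aligned}
p&:\ \mu\mathbf t.\textstyle\sum_x r!x.\,\&\{q?\mathsf{again}.\mathbf t,\ q?\mathsf{stop}\}\\
q&:\ \mu\mathbf t.\textstyle\bigoplus_y\frac12:r!y.\,\&\{r?\mathsf{again}.p!\mathsf{again}.\mathbf t,\ r?\mathsf{stop}.p!\mathsf{stop}\}\\
r&:\ \mu\mathbf t.\,\&_x\,p?x.\,\&_y\,q?y.\,R_{xy}\\
z&:\ r?\mathsf{stop}
\end{aligned}$$

Here $R_{xx}=q!\mathsf{again}.\mathbf t$, and $R_{xy}=q!\mathsf{stop}.z!\mathsf{stop}$ for $x\ne y$.

This context $\Delta$ is safe. A fair scheduler can toss the coin first and make $p$ copy it in every round. This starves $z$, so $\mathbb P^{\min}_{\mathsf{live}}(\Delta)=0$.

However, $p$ and $q$ begin each round together, so a prompt scheduler must guess before the toss. Each round is then the last with probability $\frac12$, and $\mathbb P^{\mathrm{pr}}_{\mathsf{live}}(\Delta)=1$. Every session typed by $\Delta$ is therefore almost surely live.

Strategies conform, so $\mathbb P^{\mathrm{loc}}_\Phi(\Delta)$ is the best bound valid for all conforming networks. For deadlock-freedom it remains the best bound under the original, stronger hypothesis.

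**Theorem 4.4 (Optimality).** (Proof in §B.) *For every safe $\Delta$,*
$$\mathbb P^{\mathrm{loc}}_{\mathsf{df}}(\Delta)=\inf\{\mathbb P^{\min}_{\mathsf{df}}(M)\mid\ \vdash M:\Delta\}.$$

## 5 Preciseness

The results of this section make the following assumption.

> **(S)** Each label $\ell$ has a fixed sort $B_\ell$, and all types use $\ell$ at that sort. Infinitely many labels have sort $\mathtt{bool}$.

An *environment for $T$* consists of a safe context $(p:T,\Delta)$ and a session $M=\prod_qq\triangleleft Q_q$ with $\vdash Q_q:\Delta(q)$ for every $q$ in $\Delta$. An agent $a$ *meets the bound* in this environment if $p\triangleleft a\mid M$ does not go wrong and

$$\mathbb P^{\min}_{\mathsf{df}}(p:T,\Delta)\le\mathbb P^{\min}_{\mathsf{df}}(p\triangleleft a\mid M).$$

**Theorem 5.1 (Conformance is necessary and sufficient).** (Proof in §C.) *Assume (S). An agent, and in particular a closed process, conforms to $T$ iff it meets the bound in every environment for $T$.*

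The criterion uses the smallest bound in (2), and only for deadlock-freedom. By Theorem 4.2, a process that always meets this bound also meets the two larger bounds, for every property.

**Theorem 5.2 (Precise subtyping).** (Proof in §C.) *Assume (S). The following are equivalent.*

1. *$T\sqsubseteq T'$.*
2. *Whenever $(p:T',\Delta)$ is safe, so is $(p:T,\Delta)$, and $\mathbb P^{\mathrm{loc}}_\Phi(p:T',\Delta)\le\mathbb P^{\mathrm{loc}}_\Phi(p:T,\Delta)$ for every property $\Phi$.*
3. *Every agent that conforms to $T$ conforms to $T'$.*
4. *Every process $P$ with $\vdash P:T$ meets the bound in every environment for $T'$.*

Items (3) and (4) are the quantitative counterparts of denotational and operational preciseness [9, 11]. By (3), $\sqsubseteq$ is a preorder. By (4) and subsumption, it contains $\leqslant$. Item (4) also says that $\sqsubseteq$ is the largest relation by which the inferred type of a process can soundly be checked against a declared type.

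## 6 Computing the Bounds and Deciding Subtyping

In this section all probabilities are rational and written in binary.

**Proposition 6.1.** (Proof in §D.) *For safe $\Delta$, the bounds $\mathbb P^{\mathrm{pr}}_{\mathsf{df}}(\Delta)$ and $\mathbb P^{\mathrm{pr}}_{\mathsf{live}}(\Delta)$ are computable in time polynomial in the size of $\Delta$ and the number of contexts reachable from it.*

A type is *deterministic* if, within each of its selections, equal prefixes have equal continuations. We write $T'\cdot\alpha$ for this continuation. Such types may still contain sums: the calculator and factorial types of [1] are deterministic.

**Theorem 6.2.** (Proof in §D.) *Assume (S). On pairs $(T,T')$ with $T'$ deterministic, $\sqsubseteq$ is the largest relation $\mathcal S$ in which every pair satisfies one of the following.*

1. *Both types are $\mathtt{end}$.*
2. *Both are branchings with the same senders, and each prefix $\alpha$ of $T'$ is a prefix of $T$ with $(T\cdot\alpha,T'\cdot\alpha)\in\mathcal S$.*
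3. *Both are selections. For each summand of $T$, its distribution on prefixes is a convex combination of those of the summands of $T'$, and each of its branches $\alpha.U$ has $(U,T'\cdot\alpha)\in\mathcal S$.*

*On these pairs, $\sqsubseteq$ is decidable in polynomial time.*

Neither algorithm extends to the general notion.

**Theorem 6.3.** (Proof in §D.) *The relation $T\sqsubseteq T'$ is not recursively enumerable. This holds even if the types have no inputs, all outputs carry Booleans to a single participant, and every selection of $T$ has one summand.*

**Theorem 6.4.** (Proof in §D.) *No algorithm computes $\mathbb P^{\mathrm{loc}}_{\mathsf{df}}(\Delta)$ to within $\frac14$ for all safe contexts $\Delta$ with three participants.*

## 7 Related Work and Conclusion

**Probabilistic multiparty session types.** The calculus, the types and the bounds that we improve are due to Junge et al. [1]. Their proof couples a session with its context under schedulers that perform internal steps first, and removes auxiliary randomness by averaging. Our proof of Theorem 4.2 keeps this plan. It couples each participant separately with a distribution over types, which permits the weaker hypothesis and yields local strategies. Proposition 6.1 adapts their end-component algorithm.

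Aman and Ciobanu [2] and Raimalani [16] annotate choices with probability intervals. Blechschmidt et al. [5] study a subtyping that refines one channel into several. To our knowledge, none of these works proves a subtyping complete for probability bounds.

**Precise subtyping.** Preciseness for synchronous multiparty sessions without probabilities was established in [9, 11], where the precise relation is decidable. The guards with which our tests detect ill-sorted payloads come from that work. Quantifying over strategies in Definition 3.4 resembles the decomposition into single-output trees in [12]. Ignoring inputs that no safe environment can supply is related to usability in testing theories [4].

**Probabilistic simulation and testing.** Convex combinations of transitions are due to Segala and Lynch [19], whose work [1] suggests as a way to refine subtyping. Relating a state to a distribution is the idea of probabilistic forward simulation [15]. Deng et al. [8] characterise testing preorders by such simulations, using convex separation, and Appendix C follows that tradition. Our tests must in addition be well-typed sessions that are safe for the supertype, and they cannot withdraw an output. The safety requirement is the reason for the set $K$.

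Fijalkow et al. [10] prove that trace refinement between a Markov chain and an MDP is undecidable, by a reduction from probabilistic automata. Theorem 6.3 builds on that idea. A session type reveals every coin in a label, so our reduction has to simulate the automaton's hidden coins by sums and then check their frequencies.

**Distributed schedulers.** It is well known that omniscient schedulers give pessimistic bounds [7]. Giro and D'Argenio [13] show that restricting them to local information makes the bounds impossible to approximate, and Theorem 6.4 is the analogue for session types. Giro et al. [14] obtain better bounds by removing interleavings, as promptness does. What Theorem 4.4 adds is that local strategies describe exactly the worst deadlock probability of typed sessions.

**Conclusion.** We have weakened the hypothesis and sharpened the conclusion of the transfer theorem of [1]. For deadlock-freedom the resulting bound is optimal, and under (S) so is the hypothesis. Three questions are not settled here:

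- which subtyping is precise without (S);
- which subtyping is precise when only liveness is observed;
- whether Theorem 4.4 holds for liveness, where a strategy may use more memory than a process has.

## A Appendix for Section 3

**Proof of Lemma 3.3.** Consider the triples $(a,K,\delta_U)$ with $U\in K$, where $a$ is a process of type $U$ or a strategy of $U$. We use Lemma 2.1 for processes and Definition 3.2 for strategies.

If $U$ is a selection, we obtain a summand $d$. Match each leaf with the point mass on its branch of $d$. These point masses average to $d\in\mathrm{Res}(\delta_U)$, and [c-out] holds.

Otherwise, match each leaf with $\delta_U$. Conditions (1) and (2) of [c-in] are immediate. If the leaf listens to $q$, so does $U$. Every admissible input from $q$ is then a prefix of $U$, which gives (3).

Hence these triples form a conformance relation. ∎

We also need to turn finite parts of strategies into typed processes. Let $V$ be a finite set of values. A process *agrees with* a strategy $\rho$ of $T$ *up to* $(n,V)$ if:

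- their leaves correspond bijectively, with equal probabilities, prefixes and payloads;
- when $n>0$, corresponding continuations agree up to $(n-1,V)$, after every output and after every input of a value in $V$ of the declared sort.

**Lemma A.1 (Realisation).** *For every strategy $\rho$ of $T$ and all $n$ and $V$, some process $P$ with $\vdash P:T$ agrees with $\rho$ up to $(n,V)$.*

*Proof.* A distribution over outputs is implemented by nested flips. Its participant–label pairs are distinct, so merging gives exactly that distribution. Subsumption then gives any selection that has it as a summand.

In particular, every type is inhabited: implement the first summand of each selection, send constants, and replace type recursion by process recursion.

Now use induction on $n$, taking arbitrary inhabitants as continuations when $n=0$. For $\mathtt{end}$, take $\mathbf 0$. For a selection, implement the summand and payloads chosen by $\rho$.

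For a branching, follow each input by conditionals that compare the received $x$ with the values in $V$ of its sort. A Boolean is its own guard, and numbers are compared by $\neg((x>v)\vee(v>x))$. On a match, continue with the process given by induction. Otherwise, continue with any inhabitant. These conditionals change neither the leaves nor their probabilities. ∎

Suppose that the strategies in a network receive only values of their declared sorts. Only finitely many values can occur in the first $n$ steps, so Lemma A.1 replaces the strategies by typed processes that can *replay* any scheduler for those steps. Run a process's conditionals immediately after its input, and run all its flips when the strategy's $\tau$-node is scheduled. A deadlock or label mismatch reached within $n$ steps is reproduced with the same probability.

## B Appendix for Section 4

Let $\Delta$ be safe and $N\models\Delta$. Let $\mathcal R$ be the union of all conformance relations, which is itself one. For each triple $(a,K,\sigma)\in\mathcal R$, fix the distributions $\nu_s$, and fix distributions $\kappa_U$ on $D(U)$ such that

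$$\nu:=\sum_U\sigma(U)\sum_{d\in D(U)}\kappa_U(d)\,d=\sum_s\pi_a(s)\,\nu_s.\tag{3}$$

### B.1 Matching Communications

A family of triples $(a_p,K_p,\sigma_p)\in\mathcal R$, one for each participant, is *coherent* if every context $(p:u_p)_p$ with $u_p\in\mathrm{St}(K_p)$ is reachable from $\Delta$. The initial family, with $K_p=\{\Delta(p)\}$, is coherent.

**Lemma B.1.** *Take a coherent family, leaves $s_p$ of $a_p$, and types $u_p\in\operatorname{supp}\nu_{s_p}$. For $p\ne q$, the following are equivalent:*

- *$s_p$ is an output to $q$ and $s_q$ listens to $p$;*
- *$u_p$ is an output to $q$ and $u_q$ listens to $p$.*

*In that case, the leaves and the types enable the same communication $(p,q)\ell$. The continuation triples given by [c-out] for $p$ and [c-in] for $q$, together with the other triples, again form a coherent family.*

*Proof.* By the two clauses, $s_p$ is an output to $q$ iff $u_p$ is. Suppose so. Their prefixes are then $q!\ell\langle v\rangle$ and $q!\ell\langle B\rangle$, with $v:B$.

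Every branching in $K_q$ occurs together with $u_p$ in a reachable context. By safety, $p?\ell(B)$ is therefore admissible at $K_q$, and $p$ is open there.

If $s_q$ is an output, so is $u_q$, and neither listens. Otherwise [c-in] shows that $s_q$ listens to $p$ iff $u_q$ does. When they do, $u_q$ accepts the message by admissibility, and $s_q$ accepts it by [c-in].

For coherence, choose stable types from the new sets. Those of $p$ and $q$ descend, by this communication and internal steps, from members of $\mathrm{St}(K_p)$ and $\mathrm{St}(K_q)$. The context containing these two ancestors and the other chosen types is reachable. Hence so is the chosen context. ∎

A *phase* of $p$ begins at the start of a path or at a communication of $p$, and lasts until its next communication, if any. By Lemma B.1 and induction, a path of $N$ assigns a triple to each phase, and the current triples are always coherent.

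**Proof of Theorem 4.2(1).** The participants responsible for a wrong network are at leaves of their current triples. Neither clause of Definition 3.1 allows $\mathsf{fault}$, and Lemma B.1 excludes a mismatch. ∎

### B.2 Shadow Paths

Let $\xi$ be a complete path of $N$. Suppose that each phase comes with a leaf $s$ towards which its participant moves. If $\xi$ is fair, this is simply the leaf that it reaches.

A *thread* assigns to each phase, with triple $(a,K,\sigma)$, a type $U\in\operatorname{supp}\sigma$, a distribution $d\in D(U)$ and a type $u\in\operatorname{supp}d\cap\operatorname{supp}\nu_s$. If the phase ends with the prefix $\alpha$, the participant's next type $U$ must be $u\cdot\alpha$.

A thread determines a *shadow path* $\xi'$ of $\Delta$. Initially and after each communication, the participants that begin a phase take their nd-steps to $d$, and then their prob-steps to $u$. The next communication of $\xi$ is then performed, which is possible by Lemma B.1.

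**Lemma B.2.** *If $\xi$ is fair with outcome $(w,Z)$, then $\xi'$ is complete and fair, with outcome $(w,Z')$ and $Z'\subseteq Z$.*

*Proof.* The communications agree by construction. If $\xi$ is finite, it ends at leaves that enable no communication, so $\xi'$ is complete by Lemma B.1. If $\xi$ is infinite, so are $w$ and $\xi'$.

If $u=\mathtt{end}$ in some phase, then $s=\mathbf 0$, and $\xi$ reaches this leaf by fairness. Thus $Z'\subseteq Z$. Internal steps of $\xi'$ are never postponed past a communication.

Suppose that $(p,q)\ell$ is enabled infinitely often on $\xi'$ but occurs finitely often. Then $p$ has a last phase, whose leaf is an output $q!\ell$. On $\xi$, $p$ eventually reaches this leaf and stays there.

For infinitely many $n$, the communication is enabled on $\xi'$ between the $n$-th and $(n+1)$-th communications. By Lemma B.1, the leaf of $q$'s phase at that point accepts it. By fairness, $q$ is at this leaf on $\xi$ at some time after the $n$-th communication. So $(p,q)\ell$ is enabled infinitely often on $\xi$, which contradicts fairness. ∎

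**Proof of Theorem 4.2(2).** By (3), every $u\in\operatorname{supp}\nu_s$ lies in the support of some $d\in D(U)$ with $U\in\operatorname{supp}\sigma$. Every type in $\operatorname{supp}(\nu_s\cdot\alpha)$ is $u\cdot\alpha$ for some $u\in\operatorname{supp}\nu_s$.

For each participant, threads over any finite number of phases can therefore be built backwards. Each phase offers finitely many choices, so König's lemma gives a thread over all phases. Apply Lemma B.2. ∎

### B.3 Transferring Probabilities

**Proof of Theorem 4.2(3).** Prompt schedulers are schedulers, which gives the first inequality.

Fix a fair scheduler $\phi$ of $N$. Let $\omega$ be an array of independent uniform random numbers, two for each participant and phase number. When a participant begins a phase with triple $(a,K,\sigma)$ and type $U$, initially its type in $\Delta$, make three draws.

1. Using $\omega$, draw $d$ with law $\kappa_U$.
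2. Using a fresh coin independent of $\omega$, draw $u$ with law $d$.
3. Using $\omega$, draw a leaf $s$ with probability $\pi_a(s)\nu_s(u)/\nu(u)$.

Each draw is implemented so that it returns only results of positive probability. Run $N$ under $\phi$, moving each participant towards its drawn leaf whenever $\phi$ schedules it. After a communication with prefix $\alpha$, the participant's type becomes $u\cdot\alpha$. This yields a path $\xi$, a thread and a shadow path $\xi'$, all measurable in $\omega$ and the coins.

*The law of $\xi$.* We claim that, conditionally on all leaves drawn so far, the participants' current types are independent. The type $U$ of a participant about to begin a phase has law $\sigma$. The type $u$ of any other participant has law $\nu_s$.

This holds initially. When a participant makes its draws, $u$ has law $\nu$ by (3). The pair $(s,u)$ therefore has law $\pi_a(s)\nu_s(u)$, independently of the other types. Thus $s$ has law $\pi_a$, and $u$ given $s$ has law $\nu_s$. The next communication is determined by the leaves, and it maps $\nu_s$ to $\nu_s\cdot\alpha$. This proves the claim.

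Each leaf consequently has law $\pi_a$ given all earlier leaves. The construction only tosses the coins of $N$ in advance, without showing them to $\phi$. So $\xi$ has the law induced by $\phi$. By Lemma B.2, almost surely $\xi'$ is fair, and $\xi$ satisfies $\Phi$ whenever $\xi'$ does.

*The law of $\xi'$.* Fix $\omega$. The history of $\xi'$ determines all draws made so far, and hence the next communication chosen by $\phi$. After a communication, the new distributions $d$ of both participants are determined before either coin is tossed. The same holds for all participants at the start. Therefore $\xi'$ has the law induced by a prompt scheduler $\psi^\omega$ of $\Delta$.

*Local strategies.* For fixed $\omega$, the draws of $p$ depend only on its own coins and the messages it has received. They define a strategy $\rho^\omega_p$ of $\Delta(p)$: choose the summand $d$, and after the result $u$ send the payload of $s$. After an inadmissible or ill-sorted input, continue with an arbitrary strategy.

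Let $\chi^\omega$ be the scheduler of $N_{\rho^\omega}$ that performs all pending $\tau$-steps and then the communication chosen by $\psi^\omega$. With the same coins, its path has the same outcome as $\xi'$. Between consecutive communications, the two paths enable the same communications, because safety makes the sorts agree whenever the labels do. So one path is fair iff the other is.

By Fubini's theorem, $\psi^\omega$ and $\chi^\omega$ are fair for almost every $\omega$, and

$$\Pr\nolimits_N^\phi(\Phi)\ \ge\ \mathbb E_\omega\Pr\nolimits_\Delta^{\psi^\omega}(\Phi)\ =\ \mathbb E_\omega\Pr\nolimits_{N_{\rho^\omega}}^{\chi^\omega}(\Phi).$$

The middle term is at least $\mathbb P^{\mathrm{pr}}_\Phi(\Delta)$, and the last is at least $\mathbb P^{\mathrm{loc}}_\Phi(\Delta)$. Both bounds are therefore at most $\mathbb P^{\min}_\Phi(N)$.

Finally, every $N_\rho$ conforms to $\Delta$ by Lemma 3.3. Applying the prompt bound to these networks gives $\mathbb P^{\mathrm{pr}}_\Phi(\Delta)\le\mathbb P^{\mathrm{loc}}_\Phi(\Delta)$. ∎

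**Proof of Theorem 4.4.** Lemma 3.3 and Theorem 4.2 give "$\le$".

Let $\varepsilon>0$. By Remark 2.3, some profile $\rho$ and scheduler reach a deadlock within some number $n$ of steps with probability greater than $1-\mathbb P^{\mathrm{loc}}_{\mathsf{df}}(\Delta)-\varepsilon$. Every path of $N_\rho$ follows a path of $\Delta$, so by safety the strategies receive only values of their declared sorts.

Replace the strategies using Lemma A.1 and replay the scheduler. This gives $\vdash M:\Delta$ with $\mathbb P^{\min}_{\mathsf{df}}(M)<\mathbb P^{\mathrm{loc}}_{\mathsf{df}}(\Delta)+\varepsilon$. ∎

## C Appendix for Section 5

Assume (S), and omit sorts from prefixes. Fix an agent $a_0$ and a type $T$. Choose a nonempty finite set $Q$ containing their participants, and a nonempty finite set $L$ containing the labels of $T$. Choose distinct participants $p,c,h,h'\notin Q$.

In §C.1 and §C.2, agents under test mention only participants in $Q$. Types under test use only participants in $Q$ and labels in $L$.

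### C.1 Tests

*Tests* are the finite terms

$$\theta::=\mathsf{ok}\mid\mathsf{bad}\mid\theta\oplus_\lambda\theta\mid\theta\sqcup\theta\mid\mathsf{stop}\mid\mathsf{quiet}\mid\mathsf{hear}(q,\ell,\theta)\mid\mathsf{offer}_b(q,\ell,v,\theta).$$

Here $0<\lambda<1$, $q\in Q$, $b\in\{0,1\}$ and $v:B_\ell$, and $\ell\in L$ in $\mathsf{hear}$. The last four forms are *probes*.

A test is run by the controller $c$, using fresh control labels of sort $\mathtt{bool}$. Every participant in $Q\cup\{h,h'\}$ is a *server* of type

$$\begin{aligned}\mu\mathbf t.\,\&\{\ &c?\mathsf{ping}.c!\mathsf{pong}.\mathbf t,\quad c?\mathsf{left}.\mathbf t,\quad c?\mathsf{right}.\mathbf t,\quad c?\mathsf{halt}.\mathtt{end},\\&c?\mathsf{listen}.\,\&_{\ell\in L}\,p?\ell.c!\mathsf{got}_\ell.\mathbf t,\quad c?\mathsf{send}_{\ell,v}.p!\ell.c!\mathsf{done}.\mathbf t\ \},\end{aligned}$$

with one $\mathsf{send}$ branch for each pair $(\ell,v)$ in the test. The following loop waits for one of the inputs $\alpha_i$ without ever deadlocking:

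$$W\{\alpha_i\mapsto T_i\}_i=\mu\mathbf t.\,h!\mathsf{ping}.\,\&\big(\{h?\mathsf{pong}.\mathbf t\}\cup\{\alpha_i.h?\mathsf{pong}.T_i\}_i\big).$$

The controller has the type $[\theta]$ given below.

| $\theta$ | $[\theta]$ |
|---|---|
| $\mathsf{ok}$ | $\mu\mathbf t.h!\mathsf{ping}.h?\mathsf{pong}.\mathbf t$ |
| $\mathsf{bad}$ | $\mathtt{end}$ |
| $\theta_1\oplus_\lambda\theta_2$ | $\bigoplus\{\lambda:h!\mathsf{left}.[\theta_1],\ 1-\lambda:h!\mathsf{right}.[\theta_2]\}$ |
| $\theta_1\sqcup\theta_2$ | $h!\mathsf{ping}.h'!\mathsf{ping}.\&\{h?\mathsf{pong}.h'?\mathsf{pong}.[\theta_1],\ h'?\mathsf{pong}.h?\mathsf{pong}.[\theta_2]\}$ |
| $\mathsf{stop}$ | send $\mathsf{halt}$ to every server, then $\mathtt{end}$ |
| $\mathsf{quiet}$ | send $\mathsf{listen}$ to every $q\in Q$, then $\&_{q\in Q,\ell\in L}\,q?\mathsf{got}_\ell.[\mathsf{ok}]$ |
| $\mathsf{hear}(q,\ell,\theta')$ | $q!\mathsf{listen}.W\{q?\mathsf{got}_\ell\mapsto[\theta'],\ q?\mathsf{got}_{\ell'}\mapsto[\mathsf{ok}]\ (\ell'\in L\setminus\{\ell\})\}$ |
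| $\mathsf{offer}_0(q,\ell,v,\theta')$ | $q!\mathsf{send}_{\ell,v}.W\{q?\mathsf{done}\mapsto[\theta']\}$ |
| $\mathsf{offer}_1(q,\ell,v,\theta')$ | $q!\mathsf{send}_{\ell,v}.q?\mathsf{done}.[\theta']$ |

Call this context $\Delta_\theta$. Let $M_\theta$ implement it literally, with flips for coins and the payload $v$ after $\mathsf{send}_{\ell,v}$.

After an input $p?\ell(x)$, a server also runs a conditional with two equal branches. Its guard is $\neg x$, $\mathtt{succ}(x)>0$ or $\mathtt{neg}(x)>0$, according as $B_\ell$ is $\mathtt{bool}$, $\mathtt{nat}$ or $\mathtt{int}$. The server thus faults exactly when $x$ has the wrong sort. Each process of $M_\theta$ has its type in $\Delta_\theta$.

We define *$K$-safe* tests inductively.

- $\mathsf{ok}$, $\mathsf{bad}$, $\mathsf{stop}$ and $\mathsf{quiet}$ are $K$-safe, and $\oplus_\lambda$ and $\sqcup$ preserve $K$-safety.
- $\mathsf{hear}(q,\ell,\theta)$ is $K$-safe if $\theta$ is $(K\cdot q!\ell)$-safe.
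- $\mathsf{offer}_b(q,\ell,v,\theta)$ is $K$-safe if $q?\ell$ is admissible at $K$ and $\theta$ is $(K\cdot q?\ell)$-safe.

If $\theta$ is $K$-safe and $U\in K$, then $(p:U,\Delta_\theta)$ is safe. Control messages match by inspection, and listening servers accept all of $L$. While an offer is pending, $p$ can take part in no other communication, so admissibility excludes a mismatch at $p$.

An agent $a$ is *$K$-robust* if $p\triangleleft a\mid M_\theta$ does not go wrong for any $K$-safe $\theta$.

Write $F(a,\theta)$ for the supremum of the deadlock probability of this network over all schedulers. Write $F(U,\theta)$ for that of $(p:U,\Delta_\theta)$, and extend $F$ linearly to distributions on types. A $K$-safe test is *steady* if

$$F(U,\theta)=\max_{d\in D(U)}F(d,\theta)$$

for every $U$ reachable from $K$ by zero or more internal steps. Against a steady test, a scheduler gains nothing by delaying the resolution of a sum.

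**Lemma C.1.** *Let the tests below be $K$-safe. Let $x$ be a $K$-robust agent, or a type reachable from $K$ by zero or more internal steps.*

1. *$F(x,\mathsf{ok})=0$, $F(x,\mathsf{bad})=1$, and $F(x,\theta_1\oplus_\lambda\theta_2)=\lambda F(x,\theta_1)+(1-\lambda)F(x,\theta_2)$.*
2. *Let $x$ be a leaf or a stable type, and let $x'$ denote its continuation after the message concerned. Then:*
   - *$F(x,\mathsf{stop})$ is 0 if $x$ has terminated, and 1 otherwise;*
   - *$F(x,\mathsf{quiet})$ is 0 if $x$ is an output, and 1 otherwise;*
   - *$F(x,\mathsf{hear}(q,\ell,\theta))$ is $F(x',\theta)$ if $x$ outputs $q!\ell$, and 0 otherwise;*
   - *$F(x,\mathsf{offer}_b(q,\ell,v,\theta))$ is $F(x',\theta)$ if $x$ listens to $q$, and $b$ otherwise;*
   - *$F(x,\theta_1\sqcup\theta_2)=\max_iF(x,\theta_i)$.*
3. *Probes are steady, and $\sqcup$ preserves steadiness. A mixture of $\mathsf{ok}$, $\mathsf{bad}$, $\mathsf{stop}$, offers and at most one further steady test is steady.*

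*Proof.* Apart from coins, races and communications with $p$, the steps of the testers involve no choice that affects the result, and they commute with the internal steps of $p$. Staying in a waiting loop forever produces no deadlock, so it never helps the scheduler.

Up to such steps, the system is a decision process on pairs $(x,\theta)$. The scheduler may move $x$ internally, resolve an outermost $\oplus_\lambda$ or $\sqcup$, or let a probe interact with a leaf or stable type.

The test $\mathsf{ok}$ can always move, whereas $\mathsf{bad}$ leaves the servers waiting forever. These two values and item (2) can be read off the table.

For $\oplus_\lambda$, use induction on the maximal number of internal steps of $x$. Tossing the coin first gives the stated value. Moving $x$ first gives, by induction, the same combination of the expected values of $\theta_1$ and $\theta_2$ after that move. These are at most $F(x,\theta_1)$ and $F(x,\theta_2)$.

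A probe makes no choice before $p$ is stable, so it is steady. For $\theta_1\sqcup\theta_2$, use the same induction. Moving $U$ first gives at best

$$\max_{d\in D(U)}\sum_ud(u)\max_iF(u,\theta_i).$$

By steadiness of the $\theta_i$, resolving the race first gives no more.

Finally, each of $\mathsf{ok}$, $\mathsf{bad}$, $\mathsf{stop}$ and the offers takes a single value on all selections, committed or not. The claim about mixtures therefore follows from item (1). ∎

### C.2 From Tests to Conformance

Let $\mathcal R$ consist of the triples $(a,K,\sigma)$ such that $a$ is $K$-robust and $F(a,\theta)\le F(\sigma,\theta)$ for every $K$-safe $\theta$. We show that $\mathcal R$ is a conformance relation.

Fix a triple in $\mathcal R$ and a leaf $s$ of $a$. The leaf is $K$-robust, so it is not $\mathsf{fault}$. Define a set $\Theta_s$ of tests as follows.

- If $s=q!\ell\langle v\rangle.a'$, robustness against $\mathsf{quiet}$ gives $\ell\in L$ and $v:B_\ell$. Let $\Theta_s$ consist of the $K$-safe tests $\mathsf{hear}(q,\ell,\theta)$.
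- Otherwise, let $\Theta_s$ consist of $\mathsf{stop}$, $\mathsf{quiet}$ and the $K$-safe offers.

Let $E_s$ be the set of distributions $\nu$ on $\mathrm{St}(K)$ with $F(s,\theta)\le F(\nu,\theta)$ for all $\theta\in\Theta_s$. It is compact and convex, and possibly empty.

**Lemma C.2.** *If $\nu\in E_s$, then $s$ and $\nu$ satisfy [c-out] or [c-in] with respect to $\mathcal R$.*

*Proof.* Let $s=q!\ell\langle v\rangle.a'$ and $\alpha=q!\ell$. The test $\mathsf{hear}(q,\ell,\mathsf{bad})$ has value 1 on $s$, so every type in $\operatorname{supp}\nu$ has the prefix $\alpha$. For a $(K\cdot\alpha)$-safe $\theta$, the test $\mathsf{hear}(q,\ell,\theta)$ shows that $a'$ does not go wrong against $\theta$, and that $F(a',\theta)\le F(\nu\cdot\alpha,\theta)$. This is [c-out].

Let $s$ be $\mathbf 0$ or an input. The test $\mathsf{quiet}$ excludes outputs from $\operatorname{supp}\nu$. If $s\ne\mathbf 0$, the test $\mathsf{stop}$ excludes $\mathtt{end}$. This is condition (1) of [c-in].

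For (2), let $q$ be open at $K$. If $q\notin Q$, neither side listens to $q$. Otherwise there is an admissible input $q?\ell$ of sort $B_\ell$. Indeed, either every admissible input from $q$ is a prefix of a type in $K$, or all inputs from $q$ are admissible. Take $v:B_\ell$. The values of

$$\mathsf{offer}_0(q,\ell,v,\mathsf{bad})\quad\text{and}\quad\mathsf{offer}_1(q,\ell,v,\mathsf{ok})$$

are the indicator of listening to $q$ and its complement. Hence the $\nu$-probability of listening to $q$ is 1 if $s$ listens to $q$, and 0 otherwise.

For (3), let $s$ listen to $q$, and let $\alpha=q?\ell(B)$ be admissible. By (2), $\alpha$ is a prefix of every type in $\operatorname{supp}\nu$, so $B=B_\ell$. Apply $\mathsf{offer}_1(q,\ell,v,\theta)$ for all $v:B$ and all $(K\cdot\alpha)$-safe $\theta$. Robustness shows that $s$ has a branch $q?\ell.f$ and that $f(v)$ is $(K\cdot\alpha)$-robust. The inequalities give $F(f(v),\theta)\le F(\nu\cdot\alpha,\theta)$. ∎

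The next lemma turns a linear inequality valid on $E_s$ into a test. For $g:\mathrm{St}(K)\to\mathbb R$, write $g(\nu)=\sum_u\nu(u)g(u)$.

**Lemma C.3.** *Suppose that $g(\nu)>m$ for all $\nu\in E_s$. For every sufficiently small $\beta>0$, there is a steady $K$-safe test $\theta$ with*

$$F(s,\theta)=\tfrac12+\beta m,\qquad F(u,\theta)\le\tfrac12+\beta g(u)\quad\text{for all }u\in\mathrm{St}(K).$$

*Proof.* At every distribution $\nu$, at least one of the affine functions $g(\nu)-m$ and $F(s,\theta')-F(\nu,\theta')$, for $\theta'\in\Theta_s$, is positive. By compactness, finitely many distinct tests $\theta_1,\dots,\theta_k$ suffice, and we may take $k\ge1$.

By the minimax theorem, some convex combination of these $k+1$ functions is positive at every $u\in\mathrm{St}(K)$. After a small perturbation, all its coefficients are positive. Dividing by the coefficient of $g-m$ gives $\gamma_j>0$ with

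$$\textstyle\sum_j\gamma_j\big(F(u,\theta_j)-F(s,\theta_j)\big)<g(u)-m\qquad(u\in\mathrm{St}(K)).$$

Let $\theta$ run each $\theta_j$ with probability $\beta\gamma_j$, run $\mathsf{bad}$ with probability

$$\textstyle\frac12+\beta m-\beta\sum_j\gamma_jF(s,\theta_j),$$

and run $\mathsf{ok}$ otherwise. For small $\beta$ all these probabilities are positive. Lemma C.1(1) gives the required values.

If $s$ is not an output, $\theta$ is steady by Lemma C.1(3), with $\mathsf{quiet}$ as the possible further test. If $s$ is an output, the $\theta_j$ have the form $\mathsf{hear}(q,\ell,\theta'_j)$. Replace them by one test $\mathsf{hear}(q,\ell,\theta')$ of the same total weight, where $\theta'$ mixes the $\theta'_j$ in proportion to the $\gamma_j$. This changes no value on $s$ or on a stable type, and it makes $\theta$ steady. ∎

**Proof of Theorem 5.1.** If $a_0\models T$, then $a_0$ meets the bound by Lemma 3.3 and Theorem 4.2.

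Conversely, suppose that $a_0$ meets the bound in every environment for $T$. Every $\{T\}$-safe test gives such an environment, so $(a_0,\{T\},\delta_T)\in\mathcal R$ by Remark 2.3. By Lemma C.2, it remains to show that for each $(a,K,\sigma)\in\mathcal R$, the compact convex sets $\mathrm{Res}(\sigma)$ and $\sum_s\pi_a(s)E_s$ intersect.

Suppose that they do not. Then there are a function $g$ and numbers $m_s$ such that $g>m_s$ on $E_s$ and

$$\max_{\nu\in\mathrm{Res}(\sigma)}g(\nu)<\sum_s\pi_a(s)\,m_s.\tag{4}$$

If all $E_s$ are nonempty, this is strict separation by a hyperplane. Otherwise take $g=0$, with $m_s=-1$ for the nonempty sets and $m_s$ sufficiently large for the empty ones.

Apply Lemma C.3 with a common $\beta$ to obtain tests $\theta_s$. Their race $\theta=\bigsqcup_s\theta_s$ is $K$-safe and steady. A scheduler can first run $a$ to a leaf $s$ and then resolve the races in favour of $\theta_s$. Hence

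$$F(a,\theta)\ge\tfrac12+\beta\sum_s\pi_a(s)\,m_s .$$

On the other hand, $F(u,\theta)\le\frac12+\beta g(u)$ for every $u\in\mathrm{St}(K)$. Steadiness gives

$$F(\sigma,\theta)\le\tfrac12+\beta\sum_U\sigma(U)\max_{d\in D(U)}g(d)=\tfrac12+\beta\max_{\nu\in\mathrm{Res}(\sigma)}g(\nu).$$

By (4), $F(\sigma,\theta)<F(a,\theta)$, which contradicts $(a,K,\sigma)\in\mathcal R$. ∎

### C.3 Proof of Theorem 5.2

(1)⇒(2). Let $(p:T',\Delta)$ be safe. For every profile $\rho$ of $(p:T,\Delta)$, the network $N_\rho$ conforms to $(p:T',\Delta)$. By Theorem 4.2, it does not go wrong.

Suppose that $(p:T,\Delta)$ had a path to a violation of safety. Some profile makes the choices of that path. By (S), the violation is a missing label, so the network of that profile would go wrong. Hence $(p:T,\Delta)$ is safe. The inequality follows by applying Theorem 4.2(3) to each $N_\rho$ and taking the infimum.

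(2)⇒(3). Let $a\models T$, and take an environment $(p:T',\Delta)$, $M$ for $T'$. By (2), the context $(p:T,\Delta)$ is safe, and $p\triangleleft a\mid M$ conforms to it. So this network does not go wrong, and

$$\mathbb P^{\min}_{\mathsf{df}}(p:T',\Delta)\le\mathbb P^{\mathrm{loc}}_{\mathsf{df}}(p:T',\Delta)\le\mathbb P^{\mathrm{loc}}_{\mathsf{df}}(p:T,\Delta)\le\mathbb P^{\min}_{\mathsf{df}}(p\triangleleft a\mid M).$$

Theorem 5.1 gives $a\models T'$.

(3)⇒(4). Apply Lemma 3.3 and Theorem 5.1.

(4)⇒(1). Suppose that a strategy $\rho$ of $T$ does not conform to $T'$. By Theorem 5.1, it fails to meet the bound in some environment for $T'$.

By Lemma 2.1, Definition 3.2 and induction along paths, every payload in this network has the sort of its label, and no participant faults. The failure is therefore a label mismatch or an excessive deadlock probability. Either is witnessed within finitely many steps. Lemma A.1 replaces $\rho$ by a process of type $T$ that replays these steps, which contradicts (4). ∎

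## D Appendix for Section 6

### D.1 Algorithms

An *end component* of a finite MDP is a nonempty set of states, each with a nonempty set of actions, that is closed under those actions and strongly connected. We use three standard facts [3, §10.6].

- Under any scheduler, the states and actions that recur on an infinite path almost surely form an end component.
- Some scheduler stays in a given end component and almost surely uses all its actions infinitely often.
- Maximal end components and maximal reachability probabilities are computable in polynomial time.

**Proof of Proposition 6.1.** Delete from the MDP of $\Delta$ the actions that promptness forbids, and call the result $\mathcal M$. The scheduler of Remark 2.3 can be chosen prompt. So $1-\mathbb P^{\mathrm{pr}}_{\mathsf{df}}(\Delta)$ is the maximal probability of reaching a deadlock in $\mathcal M$.

On complete paths of $\mathcal M$, fairness for internal steps is automatic. An enabled communication stays enabled until all participants are stable. A path is thus fair iff every communication available in $\mathcal M$ infinitely often occurs infinitely often.

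Say that an end component *starves* $p$ if:

- every communication available in $\mathcal M$ at one of its states labels one of its actions;
- $p$ has not terminated and takes part in none of its communications.

Let $G$ contain the deadlocks and the states of all starving components. Under a fair scheduler, almost every path that is not live reaches $G$.

Conversely, follow a scheduler that maximises the probability of reaching $G$, for at most $n$ steps. On entering a starving component, stay there and use all its actions infinitely often. If $G$ has not been reached after $n$ steps, continue fairly. This scheduler is fair. Letting $n\to\infty$ shows that $1-\mathbb P^{\mathrm{pr}}_{\mathsf{live}}(\Delta)$ is the maximal probability of reaching $G$.

To compute $G$, proceed for each $p$ as in [1, Appendix E.1]. Delete the communications of $p$ and the states in which it has terminated. Compute the maximal end components. Delete each state at which some communication is available in $\mathcal M$ but labels no action of the state's component, and repeat until nothing changes.

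No component that starves $p$ ever loses a state, and all the final components starve $p$. Every round but the last deletes a state, so the procedure takes polynomial time. ∎

**Proof of Theorem 6.2.** Suppose that $\mathcal S$ satisfies the three conditions. Consider the triples $(\rho,\{T'\},\delta_{T'})$, where $(T,T')\in\mathcal S$ and $\rho$ is a strategy of $T$.

Conditions (1) and (2) give [c-in]. In case (3), determinism gives exactly one committed output of $T'$ for each prefix. Match each leaf with the point mass on that output. Their average is the given convex combination, so it lies in $\mathrm{Res}(\delta_{T'})$, and [c-out] holds. Hence $\mathcal S\subseteq{\sqsubseteq}$.

Conversely, let $T\sqsubseteq T'$. Every participant is open at $\{T'\}$, and every input prefix of $T'$ is admissible there. Every strategy of a continuation of $T$ occurs as a continuation of some strategy of $T$.

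If $T=\mathtt{end}$, then [c-in] forces $T'=\mathtt{end}$, since a branching listens to someone. If $T$ is a branching, then [c-in] gives (2).

If $T$ is a selection, take a strategy that chooses a given summand. By [c-out], some member of $\operatorname{conv}D(T')$ has the same distribution on prefixes as this summand. Since $\{T'\}\cdot\alpha=\{T'\cdot\alpha\}$, the continuations conform to $T'\cdot\alpha$. This is (3).

There are quadratically many pairs of subterms, and each convex-hull condition is a linear program. Repeatedly deleting the pairs that violate the conditions computes the largest relation in polynomial time. ∎

### D.2 Undecidability

A *probabilistic automaton* has states $1,\dots,n$, initial state 1, accepting states $Y$, and a rational stochastic matrix $M_x$ for each letter $x$. Let $y_w$ be its distribution after reading $w$. We use two results of Condon and Lipton [6], in the form given in [17, Theorems 1 and 7].

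- For a two-letter alphabet, it is undecidable whether $y_w(Y)>\frac12$ for some $w$.
- From a two-counter machine one can compute an automaton for which $\sup_wy_w(Y)$ exceeds $0.99$ if the machine halts, and is at most $0.01$ otherwise.

**Proof of Theorem 6.3.** Take an automaton over $\{\mathsf a,\mathsf b\}$. Abbreviate $q!\ell\langle\mathtt{bool}\rangle$ to $\ell$, and let $i,j,j',k,l$ range over states. The finite systems of equations below define recursive types. Let $T=A$, where

$$\begin{aligned}
A&=\textstyle\bigoplus\{\frac13:\mathsf a.H,\ \frac13:\mathsf b.H,\ \frac13:\#.C\},\\
H&=\textstyle\bigoplus\big(\{\frac12:\mathsf{next}.A\}\cup\{\frac1{4n^2}:\mathsf{yes}_{kl},\ \frac1{4n^2}:\mathsf{no}_{kl}\}_{k,l}\big),\\
C&=\textstyle\bigoplus\{\frac12:\mathsf{acc},\ \frac12:\mathsf{rej}\}.
\end{aligned}$$

Let $T'=A_1$, where

$$\begin{aligned}
A_i&=\textstyle\sum_{j,j'}\bigoplus\{\frac13:\mathsf a.H_{i\mathsf aj},\ \frac13:\mathsf b.H_{i\mathsf bj'},\ \frac13:\#.C_i\},\\
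H_{ixj}&=\textstyle\bigoplus\big(\{\frac12:\mathsf{next}.A_j\}\cup\{\frac{1+\eta}{4n^2}:\mathsf{yes}_{kl},\ \frac{1-\eta}{4n^2}:\mathsf{no}_{kl}\}_{k,l}\big),\\
\eta&=\tfrac12\,\mathbf 1_{i=k}\,\big(\mathbf 1_{j=l}-M_x(k,l)\big)\in[-\tfrac12,\tfrac12].
\end{aligned}$$

Put $C_i=\mathsf{acc}$ for $i\in Y$, and $C_i=\sum\{\mathsf{acc},\mathsf{rej}\}$ otherwise. We claim that $T\sqsubseteq T'$ iff $y_w(Y)\le\frac12$ for all $w$.

At each selection, a strategy of $T$ has one leaf per label. Conformance therefore asks for a distribution in $\mathrm{Res}(\sigma)$ that gives each label the probability prescribed by $T$. It then continues with the distribution conditioned on that label. The set $K$ imposes no further constraint, as there are no inputs. We describe distributions by their weights on indices. By convexity, $\mathrm{Res}$ is unaffected if several indices name the same type.

Suppose that a strategy of $A$ is matched with weights $y$ on the types $A_i$. Each of the three labels has probability $\frac13$ in every summand.

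After $\#$, the weights on the $C_i$ are still $y$. The possible probabilities of $\mathsf{acc}$ form the interval $[y(Y),1]$. So $C$ can be matched iff $y(Y)\le\frac12$.

After a letter $x$, we obtain weights $z(i,j)$ on the $H_{ixj}$ whose first marginal is $y$. The probability of $\mathsf{yes}_{kl}$ is

$$\frac1{4n^2}\Big(1+\tfrac12\big(z(k,l)-y(k)M_x(k,l)\big)\Big).$$

So the labels of $H$ are matched iff $z(k,l)=y(k)M_x(k,l)$ for all $k,l$. After $\mathsf{next}$, the weights on the $A_j$ are then $yM_x$.

By induction on $w$, conformance implies $y_w(Y)\le\frac12$ for all $w$. Conversely, suppose that these inequalities hold. Resolve $A_i$ by choosing $(j,j')$ with probability $M_{\mathsf a}(i,j)M_{\mathsf b}(i,j')$, and resolve the $C_i$ so that $\mathsf{acc}$ has probability $\frac12$. For any strategy of $T$, the triples reached in this way form a conformance relation. This proves the claim.

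The existence of a word with $y_w(Y)>\frac12$ is recursively enumerable and undecidable. Its negation is therefore not recursively enumerable. ∎

**Proof of Theorem 6.4.** Given an automaton, let $\Delta$ be

$$\begin{aligned}
p&:\ \mu\mathbf t.\textstyle\sum\big(\{q!x.\mathbf t\}_x\cup\{q!\mathsf{stop}\}\big),\\
q&:\ S_1,\quad\text{where } S_i=\&\big(\{p?x.\textstyle\bigoplus_{j}M_x(i,j):r!j.S_j\}_x\cup\{p?\mathsf{stop}.S'_i\}\big),\\
r&:\ \mu\mathbf t.\,\&\big(\{q?j.\mathbf t\}_j\cup\{q?\mathsf{stop}\}\big).
\end{aligned}$$

Branches of probability 0 are omitted. We put $S'_i=\mathtt{end}$ for $i\in Y$, and $S'_i=r!\mathsf{stop}$ otherwise. This context is safe.

Participant $p$ has no inputs and no coins, so each of its strategies sends a fixed word. If the word is infinite, there is no deadlock. Suppose that it is a finite word $w$ followed by $\mathsf{stop}$. A deadlock then occurs exactly when $q$ ends in an accepting state and leaves $r$ waiting. This has probability $y_w(Y)$, whatever the scheduler and the other strategies.

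Hence $1-\mathbb P^{\mathrm{loc}}_{\mathsf{df}}(\Delta)=\sup_wy_w(Y)$. An approximation to within $\frac14$ would decide whether a two-counter machine halts. ∎
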